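# On convergence and pinning of chaotic orbits with occupational self-interactions

Claude

*Autonomous unpublished manuscript*

We study orbits of a map whose parameter is recomputed at each step from finitely many averages along the orbit itself. These are self-interacting chains whose transition kernels are Dirac masses.

For smooth expanding maps, and for mixing piecewise expanding interval maps satisfying a complexity bound, we prove the averaging principle with a merely continuous coupling. It holds for almost every initial condition, which includes an offset in the sums unless they are integer valued. Under a contraction condition, convergence to the self-consistent measure follows.

We then treat the quadratic family, coupled through one average, with no hyperbolicity or contraction assumption. Here we add either a noise of size $e^{-\sqrt n}$, under a non-degeneracy condition, or, for integer-valued step observables, a fixed small random smooth perturbation of the coupling. The parameter converges almost surely, but orbits started at a late time can be pinned near their initial value. For arbitrarily weak couplings, this can happen on a set of initial values of positive measure where the averaged drift is not zero.

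**Keywords:** self-interacting chain; averaging principle; transfer operator; quadratic family; a.s. convergence; pinning

## 1. Introduction

Del Moral & Miclo (2004) proposed to solve an equation $\Pi=\Pi K_\Pi$ with a single trajectory. Its next step is drawn from $K_{S_n}$, where $S_n$ is its occupation measure. They first show that $S_n$ is close to the mean of the invariant probabilities of the kernels used so far, and then conclude by contraction. Their mixing hypotheses are weak enough to allow singular kernels.

Our purpose is to examine the extreme case where the kernels are Dirac masses and mixing comes only from chaos. Invariant probabilities are then far from unique, and the Poisson equation has in general no bounded solution. Slow variation of the parameter is not sufficient either: arbitrarily small changes, chosen in view of the present position, can hold an orbit on an unstable cycle (Ott *et al.* 1990). We will see that the fixed-point picture survives for expanding maps. For the quadratic family, perturbed as described above, convergence of the parameter survives, but weak coupling no longer makes the chain forget where it started.

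Later work on self-interacting chains relies on ergodic random transitions (e.g. Fort *et al.* 2011; Benaïm *et al.* 2018; Du *et al.* 2023). In dynamics, the same fixed-point equation appears for self-consistent transfer operators (Blank 2017; Galatolo 2022; Tanzi 2022), where the map depends on the present law of an infinite population.

The results closest to § 3 concern fully coupled fast–slow systems with a small constant step (Anosov 1960; Kifer 2004; Dolgopyat 2005; De Simoi & Liverani 2018). They require smooth maps and a smooth coupling. Korepanov *et al.* (2017) treat non-uniformly hyperbolic fast motions, but without feedback from the slow variable. Feedback in the quadratic family was explored by Melby *et al.* (2000), who observed an 'adaptation to the edge of chaos'. We know of no earlier convergence theorem in that setting.

### (*a*) *The framework*

Let $E$ be a compact metric space with a reference probability $dx$. Let $(T_b)_{b\in A}$ be a jointly measurable family of maps of $E$, indexed by a compact metric space $A$. We are given a bounded measurable observable $h:E\to\mathbb R^k$ and a continuous coupling $F:\mathbb R^k\to A$. The chain is defined by

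$$U_n=\xi+\sum_{0\le i\le n}h(X_i),\qquad \theta_n=\frac{U_n}{n+1},\qquad a_n=F(\theta_n),\qquad X_{n+1}=T_{a_n}(X_n).\tag{1.1}$$

We write $S_n=(n+1)^{-1}\sum_{i\le n}\delta_{X_i}$. When the offset $\xi$ vanishes, $\theta_n=S_n[h]$, and (1.1) is the chain associated with $K_p(x,\cdot)=\delta_{T_{F(p[h])}(x)}$. In all cases $(\theta_n)$ is bounded and $|\theta_{n+1}-\theta_n|=O(1/n)$.

If $h$ takes values in $\mathbb Z^k$, we put $\mathbb G=\mathbb Z^k$, and *almost every initial condition* means $\xi=0$ and almost every $X_0$. Otherwise we put $\mathbb G=\mathbb R^k$, and it means almost every pair $(X_0,\xi)$. Densities on $E\times\mathbb G$ are taken with respect to $dx\,du$, where $du$ is counting or Lebesgue measure.

The letter $C$ denotes constants which may change from line to line, and 'u.s.c.' stands for upper semicontinuous.

### (*b*) *Plan of the paper*

Section 2 gives the estimate which replaces the Poisson equation. It is applied to expanding maps in § 3 and to the quadratic family in § 4. Pinning is proved and illustrated in § 5. Appendix A contains two estimates on maps with a frozen parameter, and Appendix B discusses the hypotheses.

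## 2. A backward estimate

The parameter $a_n$ is a function of the past. It is also a function of the next state, because $U_n=U_{n+1}-h(X_{n+1})$. Read backwards, expanding dynamics contract, and small changes of parameter have little effect. We now make this precise.

A family $(L_b)_{b\in A}$ of finite non-negative kernels on $E$ is called *u.s.c.* if $(b,y)\mapsto L_b[g](y)$ is u.s.c. for every continuous $g\ge0$. By monotone approximation, the same then holds for bounded u.s.c. $g\ge0$. For compact $W\subset A$, put

$$L_W[g](y)=\max_{b\in W}L_b[g](y).$$

This operator preserves bounded non-negative u.s.c. functions. It is monotone and positively homogeneous, so $\sup L_W^m[1]$ is submultiplicative in $m$.

**Lemma 2.1.** *Let $(L_b)$ be u.s.c., and suppose that $\sup L_a^m[1]<1$ for some $a\in A$ and $m\ge1$. Then there are a compact neighbourhood $W$ of $a$ and $\beta<1$ such that $\sup L_W^j[1]\le C\beta^j$ for all $j$.*

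*Proof.* Let $W_i$ be the closed ball of centre $a$ and radius $1/i$. Suppose that bounded u.s.c. functions $g_i\ge0$ decrease to $g$. For $i\ge i_0$ we have $L_{W_i}[g_i]\le L_{W_i}[g_{i_0}]$, and the right-hand side decreases to $L_a[g_{i_0}]$. Letting $i_0\to\infty$ shows that $L_{W_i}[g_i]$ decreases to $L_a[g]$.

By induction, $L^m_{W_i}[1]$ decreases to $L_a^m[1]$. The increasing open sets $\{L_{W_i}^m[1]<1\}$ therefore cover $E$, so one of them equals $E$. A u.s.c. function attains its maximum, and submultiplicativity ends the proof. ∎

We say that $(L_b)$ *dominates the weight* $w\ge0$ if, for all $b$ and all measurable $g,\varphi\ge0$,

$$\int w(x)g(x)\varphi(T_bx)\,dx\le\int L_b[g](y)\varphi(y)\,dy.$$

**Lemma 2.2.** *Let $(L_b)$ be u.s.c. and dominate $w$. Suppose that, for $n\le i<n+m$,*

$$a_i=\alpha_i(U_i),\qquad X_{i+1}=T_{a_i}(X_i),\qquad U_{i+1}=U_i+h(X_{i+1}),$$

*where the $\alpha_i:\mathbb G\to A$ are measurable. Suppose that $(X_n,U_n)$ has density at most $M$ under a finite measure $\mathbb P$. Then, for compact $W\subset A$ and measurable $\varphi\ge0$,*

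$$\mathbb E\Big[\varphi(X_{n+m},U_{n+m})\prod_{n\le i<n+m}w(X_i)\mathbf 1_W(a_i)\Big]\le M\iint L_W^m[1](y)\,\varphi(y,v)\,dy\,dv.$$

*Proof.* Suppose that the weighted law at time $i$ has density at most $Mg(x)$. Write $b=\alpha_i(u)$. Domination for each fixed $u$, followed by translation invariance for each fixed $y$, gives

$$\begin{aligned}\iint g(x)w(x)\mathbf 1_W(b)\,\varphi\big(T_bx,u+h(T_bx)\big)\,dx\,du&\le\iint L_W[g](y)\,\varphi(y,u+h(y))\,dy\,du\\&=\iint L_W[g](y)\,\varphi(y,v)\,dy\,dv.\end{aligned}$$

So the weighted law at time $i+1$ has density at most $ML_W[g]$. Iterate from $g=1$. ∎

The use of volume in the joint space of fast and slow variables goes back to Anosov (1960). Here no derivative of $\alpha_i$ appears. Moreover, integration over the possible values of $U_{n+m}$ costs only a polynomial factor.

## 3. Almost-sure averaging for expanding maps

**Hypothesis 3.1.** *The observable $h$ is continuous almost everywhere, and one of the following holds.*

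*(E1) $E$ is a compact connected Riemannian manifold with its normalized volume. The $T_b$ are $C^2$ expanding maps, depending continuously on $b$ in the $C^1$ topology.*

*(E2) $E=[0,1]$ with Lebesgue measure. There are continuous functions $0=e_0(b)<\dots<e_d(b)=1$ such that $T_b=T_{b,i}$ on $(e_{i-1}(b),e_i(b))$. The maps $T_{b,i}:[0,1]\to\mathbb R$ are $C^2$, depend continuously on $b$ in $C^1$, and satisfy $|T_{b,i}'|>1$. Each $T_b$ has a unique absolutely continuous invariant probability, which is mixing, and satisfies the complexity bound below.*

A *closed path* of length $m$ consists of points $x_0,\dots,x_m$ and indices $i_0,\dots,i_{m-1}$ with $x_j\in[e_{i_j-1},e_{i_j}]$ and $x_{j+1}=T_{b,i_j}(x_j)$. Its weight is $\prod_j|T'_{b,i_j}(x_j)|^{-1}$. The *complexity bound* asks for some $m$ and $\beta<1$ such that the closed paths of length $m$ issued from any given point have total weight at most $\beta$.

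This bound holds with $m=1$ when $|T_{b,i}'|>2$. It holds with $m=2$ for symmetric tent maps of slope in $(\sqrt2,2]$, since the turning point cannot be visited twice in a row.

Let $\varpi_b$ be the absolutely continuous invariant probability of $T_b$, whose density is bounded, and put $\Phi(\theta)=\varpi_{F(\theta)}[h]$.

**Theorem 3.2.** *Under hypothesis 3.1, for almost every initial condition and every bounded, almost everywhere continuous $f$,*

$$\lim_{n\to\infty}\Big(S_n[f]-\frac1{n+1}\sum_{0\le i\le n}\varpi_{a_i}[f]\Big)=0.\tag{3.1}$$

*Suppose in addition that $\Phi$ is a strict contraction for some norm, or that $k=1$ and no interval consists of fixed points of $\Phi$. Then $\theta_n$ converges to a fixed point $\theta_\infty$ of $\Phi$, and $S_n$ converges weakly to $\Pi=\varpi_{F(\theta_\infty)}$, which solves $\Pi=\Pi K_\Pi$.*

The proof has three steps. It uses lemma A 1, which for each $a\in A$, Lipschitz $f$ and $\eta>0$ provides the assumptions of lemma 2.1 for the weights

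$$w=e^{-\eta}\qquad\text{and}\qquad w=e^{V},\quad V=t(f-\varpi_a[f]-\eta),\tag{3.2}$$

where $t>0$ is small. We draw $X_0$ from $dx$. If $\mathbb G=\mathbb R^k$, we draw $\xi$ independently and uniformly from an arbitrary cube.

### (*a*) *Growth of the density*

Let $M_n$ be the essential supremum of the density of $(X_n,U_n)$. Then $M_0$ is finite, and lemma 2.2 gives $M_{n+1}\le CM_n$. We claim that

$$M_n\le e^{o(n)}.\tag{3.3}$$

Cover $A$ by the interiors of finitely many sets $W_1,\dots,W_s$ given by lemma 2.1 for the first weight in (3.2). For fixed $m$ and large $n$, the parameters $a_n,\dots,a_{n+m-1}$ of any orbit all lie in one of these sets. Summing lemma 2.2 over the cover gives $M_{n+m}\le sCe^{\eta m}M_n$, with $C$ independent of $m$. Choose $m$ with $sC\le e^{\eta m}$. Then $\limsup n^{-1}\ln M_n\le2\eta$, which proves (3.3).

### (*b*) *Averaging*

Let $f$ be Lipschitz, and let $W$ be given by lemma 2.1 for the second weight in (3.2). For $b\in W$, the integrals $\int\exp(\sum_{i<m}V\circ T_b^i)\,dx$ are bounded in $m$. The same is true under $\varpi_b$, so Jensen's inequality gives $\varpi_b[V]\le0$. This means $\varpi_b[f]\le\varpi_a[f]+\eta$. Applying it also to $-f$ shows that $b\mapsto\varpi_b[f]$ is continuous.

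Shrink $W$ so that $|\varpi_b[f]-\varpi_a[f]|\le\eta$ on $W$. Cover $A$ by the interiors of finitely many such sets $W_j$, with associated functions $V_j$. Let $\delta>0$ be small enough, and put $m=\lfloor\delta n\rfloor$. For large $n$, the parameters $a_n,\dots,a_{n+m-1}$ then lie in a single $W_j$. Markov's inequality and lemma 2.2 give

$$\mathbb P\Big[a_n,\dots,a_{n+m-1}\in W_j,\ \sum_{n\le i<n+m}V_j(X_i)\ge0\Big]\le CM_nn^k\beta^m.$$

By (3.3) this is summable in $n$. Hence, almost surely, for all large $n$,

$$\sum_{n\le i<n+m}\big(f(X_i)-\varpi_{a_i}[f]\big)\le2\eta m.$$

Cutting time into successive blocks of this form bounds the upper limit in (3.1) by $2\eta+2\delta\|f\|_\infty$. Since $\eta$ and $\delta$ can be arbitrarily small, and $f$ can be replaced by $-f$, we get (3.1) for $f$. A countable dense family gives it simultaneously for all continuous functions.

If $f$ is only continuous almost everywhere, put $f_j^+(x)=\sup_y(f(y)-j\,\mathrm{dist}(x,y))$ and $f_j^-=-(-f)_j^+$. These are Lipschitz, $f_j^-\le f\le f_j^+$, and their difference decreases to zero almost everywhere. By Dini's theorem, $\varpi_b[f_j^+-f_j^-]\to0$ uniformly in $b$. This extends (3.1), and the continuity of $b\mapsto\varpi_b[f]$, to such $f$.

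### (*c*) *Convergence*

Put $\bar\theta_n=(n+1)^{-1}\sum_{i\le n}\Phi(\theta_i)$. By (3.1), $\theta_n-\bar\theta_n\to0$. If $\Phi$ has Lipschitz constant $\Lambda<1$ and fixed point $\theta_\infty$, then

$$\limsup|\theta_n-\theta_\infty|\le\Lambda\limsup|\theta_n-\theta_\infty|,$$

so $\theta_n\to\theta_\infty$. If $k=1$, we use

$$\bar\theta_{n+1}-\bar\theta_n=\frac{\Phi(\bar\theta_n)-\bar\theta_n+o(1)}{n+2}.$$

Near a point where $\Phi(\theta)\ne\theta$, these increments eventually have a fixed sign and size of order $1/n$. The sequence leaves a neighbourhood of that point and cannot come back. Its set of limit points is therefore a connected set of fixed points, hence a single point.

In both cases, (3.1) and the continuity of $b\mapsto\varpi_b$ give $S_n\to\Pi$. Since $\Pi[h]=\theta_\infty$, we have $\Pi=\Pi K_\Pi$. ∎

## 4. Almost-sure convergence in the quadratic family

From now on $E=[0,1]$, $T_b(x)=bx(1-x)$ and $c=1/2$. We take $k=1$, $\xi=0$ and $h$ non-constant. The coupling is a continuous map $F$ from $H=[\min h,\max h]$ to $(1,4)$.

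A parameter $b\in(1,4)$ is *hyperbolic* if $T_b$ has a cycle whose multiplier has modulus less than one. We use the following facts. The first is due to Graczyk & Świątek (1997) and Lyubich (1997). For the others, see Singer (1978), Mañé (1985) and de Melo & van Strien (1993, chs II and III).

- **(F1)** Hyperbolic parameters form an open and dense set.
- **(F2)** For such a parameter, all other cycles are repelling. The basin of the attracting cycle has full measure, and its immediate basin contains $c$.
- **(F3)** If an open set contains $c$ and the attracting cycle, there is $\lambda_0>1$ such that $|(T_b^j)'(x)|\ge\lambda_0^j/C$ whenever $x,\dots,T_b^{j-1}x$ avoid this set.

Call $b$ *stable* if it is hyperbolic and its attracting cycle avoids the discontinuities of $h$. Let $R(b)$ be the mean of $h$ on that cycle. Our observables will have finitely many discontinuities. For $e\in(0,1)$, the polynomial $b\mapsto T_b^p(e)-e$ is non-zero at $b=0$, so it has finitely many roots. Hence stable parameters are open and dense, and $R$ is continuous on them.

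Let $(\omega_n)$ be independent and uniform on $[-1,1]$, and put $\sigma_n=\kappa e^{-\sqrt n}$. The constant $\kappa>0$ may be arbitrarily small. It must be small enough for all parameters below to stay in a compact interval $A\subset(1,4)$.

Each of the following two models has an effective coupling $\hat F$. A value $\theta\in H$ is *regular* if it is not an integer and $\hat F(\theta)$ is stable. We then write $\Phi(\theta)=R(\hat F(\theta))$.

**Hypothesis 4.1.** *One of the following holds.*

*(Q1) Vanishing noise. We have $a_n=F(\theta_n)+\sigma_n\omega_n$ and $\hat F=F$. The observable $h$ is continuous, and its law under $dx$ has a density in $\mathbb L^{1+\gamma}$ for some $\gamma>0$. The coupling is constant on no interval, and no interval of regular values consists of fixed points of $\Phi$.*

*(Q2) No noise. The observable $h$ is an integer-valued step function, and $a_n=\hat F(\theta_n)$, where*

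$$\hat F(\theta)=F(\theta)+\sum_{q\ \mathrm{prime}}\sigma_q\omega_q\sum_{l\in\mathbb Z\setminus q\mathbb Z}\phi\big(q^2(\theta-l/q)\big).\tag{4.1}$$

*Here $\phi$ is a fixed smooth function supported in $[-1/2,1/2]$, with $\phi(0)=1$.*

Model (Q1) allows every non-constant real-analytic $h$. Its last condition excludes at most countably many translates $F+t$, since a failure forces $b-F(R(b))=t$ on an interval of parameters.

In model (Q2), $\theta_n$ may be the fraction of time spent in an interval. The perturbation (4.1) tends to zero in $C^\infty$ with $\kappa$. It is chosen once, and the evolution is then the deterministic recursion (1.1). By Fubini's theorem, our conclusions hold for almost every such coupling and almost every starting point, in the spirit of prevalence (Hunt *et al.* 1992).

Fix $x\in(0,1)$. Besides the chain with $X_0=x$, we consider the *late chains*. They start at a time $N\ge1$ from $X_N=x$ and an integer $U_N\in(N+1)H$, and their occupation measures are counted from that time. They describe an orbit which inherits a past of length $N$. All chains use the same $\omega$.

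**Theorem 4.2.** *Under hypothesis 4.1, the following holds almost surely for all these chains. The sequence $\theta_n$ converges to a limit $\theta_\infty$, and every weak limit point of $S_n$ is invariant under $T_{\hat F(\theta_\infty)}$. If $\theta_\infty$ is regular, then $\Phi(\theta_\infty)=\theta_\infty$ and $S_n$ converges to the uniform measure on the attracting cycle.*

The range of $F$ is unrestricted within $(1,4)$. The proof needs no control of the orbit while the parameter is chaotic. We show instead that periodic windows become one-way barriers.

### (*a*) *Capture in a window*

**Proposition 4.3.** *Almost surely, for every regular $\theta$ and every $\eta>0$, there are a neighbourhood $\mathcal O$ of $\theta$ and intervals $B_0,\dots,B_{p-1}$ with the following properties.*

*(i) The length of each $B_j$, and the oscillation of $h$ on it, are at most $\eta$. The attracting cycle of $T_{\hat F(\theta)}$ runs cyclically through these intervals.*

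*(ii) For every $\varepsilon>0$ there is $n_0$ with the following property. If any of the chains satisfies $\theta_i\in\mathcal O$ for $n\le i\le n'$, with $n\ge n_0$, then $X_i$ runs cyclically through the $B_j$ for $(1+\varepsilon)n\le i\le n'$.*

*Proof.* Fix a stable parameter $a$ and a rational $\eta>0$. Choose disjoint open intervals $B_j$ around the points of its attracting cycle, as small as (i) requires, with $T_a(\bar B_j)\subset B_{j+1}$ (indices modulo $p$). Let $B$ be their union. By (F2), there are an open set $D\supset B\cup\{c\}$ and an integer $\ell$ with $T_a^\ell(\bar D)\subset B$.

Choose a compact neighbourhood $W$ of $a$ such that these inclusions persist for maps, and compositions of maps, with parameters in $W$. By lemmas A 2 and 2.1, we may also assume that $\sup L_W^j[1]\le C\beta^j$, for a family dominating $w=\mathbf 1_{E\setminus D}$.

For a prime $q$, put $m=\lfloor q^{3/4}\rfloor$. For a chain started no later than $q-2$, consider the event

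$$\mathcal B_q=\{\theta_{q-1}\notin\mathbb Z\}\cap\{a_i\in W\text{ and }X_i\notin D\text{ for }q\le i<q+m\}.$$

We show that its probability decays faster than any power of $q$, uniformly over the chains. For small $\varepsilon_0$, the interval $[\varepsilon_0,1-\varepsilon_0]$ contains $x$ and is mapped into itself by every $T_b$, $b\in A$. So $X_i(1-X_i)$ is bounded below.

*Model (Q2).* A fraction with denominator less than $2q$ and different from $q$ lies at distance more than $1/(2q^2)$ from each $l/q$ with $q\nmid l$. Thus, among the times $i$ with $i+1<2q$, the variable $\omega_q$ enters the rule defining $a_i$ only at $i=q-1$.

Condition on all the other variables. The path up to time $q-1$ is then fixed. If $\theta_{q-1}\notin\mathbb Z$, the point $X_q$ is uniform on an interval of length at least $\sigma_q/C$. So $(X_q,U_q)$ has density at most $C/\sigma_q$. Since $U_{q+m}$ lies in a set of measure $O(q)$, lemma 2.2 gives

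$$\mathbb P[\mathcal B_q]\le Cq\,e^{\sqrt q}\beta^m.$$

*Model (Q1).* Condition on all variables except $\omega_{q-2}$ and $\omega_{q-1}$. The point $X_{q-1}$ has density at most $C/\sigma_q$, and so has $X_q$ given $X_{q-1}$. Let $\varrho$ be the density of $h$ under $dx$, and put $M=e^{q^{2/3}}$.

The event $\{\varrho(h(X_{q-1}))>M\}$ has probability at most $CM^{-\gamma}/\sigma_q$. On its complement, $U_{q-1}$ has density at most $CM/\sigma_q$. Hence $(X_q,U_{q-1})$, and also $(X_q,U_q)$, have density at most $CM/\sigma_q^2$ there. Lemma 2.2 gives

$$\mathbb P[\mathcal B_q]\le Ce^{\sqrt q-\gamma q^{2/3}}+Cq\,e^{2\sqrt q+q^{2/3}}\beta^m.$$

There are $O(q^2)$ chains started before time $q$. By the Borel–Cantelli lemma, almost surely none of them realizes $\mathcal B_q$ once $q$ is large. For each rational $\eta$, the interiors of countably many sets $W$ cover the stable parameters. We discard the corresponding null sets.

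Now let $\theta$ be regular, and choose one of these $W$ with $\hat F(\theta)$ in its interior. Since $T_{\hat F(\theta)}$ maps $\bar B_j$ into $B_{j+1}$, (F2) shows that its attracting cycle lies in $B$. This gives (i).

Choose $\mathcal O$ containing no integer, and such that $\theta_i\in\mathcal O$ implies $a_i\in W$ for large $i$. For large $n$, the prime number theorem provides a prime $q\ge n+2$ with $q+m+\ell\le(1+\varepsilon)n$. If $n'\ge(1+\varepsilon)n$, the failure of $\mathcal B_q$ means that the chain visits $D$ during $[q,q+m)$. It is in $B$ after $\ell$ more steps, and then runs through the $B_j$ until time $n'$. ∎

### (*b*) *Barriers and convergence*

**Lemma 4.4.** *Almost surely, the following holds for every regular $\theta$ with $\Phi(\theta)<\theta$. For all small $\delta>0$ there is $n_0$ such that a chain satisfying $\theta_n\le\theta-\delta$ at some time $n\ge n_0$ stays below $\theta+\delta$ forever. The symmetric statement holds if $\Phi(\theta)>\theta$.*

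*Proof.* Apply proposition 4.3 with $\Phi(\theta)+2\eta<\theta$. Take $\delta<\eta$ with $H\cap[\theta-2\delta,\theta+2\delta]\subset\mathcal O$. Suppose that the chain first reaches $[\theta+\delta,\infty)$ at time $n'$, and replace $n$ by the last earlier time at which $\theta_n\le\theta-\delta$.

The steps are $O(1/n)$, so $\theta_i\in\mathcal O$ on $[n,n']$ when $n_0$ is large. During each turn through the $B_j$, the mean of $h$ is at most $\Phi(\theta)+\eta<\theta-\delta$. Therefore

$$U_{n'}\le U_n+(n'-n)(\theta-\delta)+C(\varepsilon n+p),$$

with $C$ depending only on $h$. This gives $\theta_{n'}\le\theta-\delta+C(\varepsilon+p/n)$, which is impossible for small $\varepsilon$ and large $n_0$. ∎

*Proof of theorem 4.2.* In model (Q2), $\hat F$ is almost surely constant on no interval. Indeed, any interval with rational ends contains points $l/q$, with $q\nmid l$, and $l'/(q+1)$, for a large prime $q$. Only the first of the two values of $\hat F$ depends on $\omega_q$.

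So in both models the regular values are open and dense. Those with $\Phi(\theta)\ne\theta$ are also dense: this is assumed in (Q1), and in (Q2) the function $\Phi$ is locally constant.

If $\liminf\theta_n<\limsup\theta_n$, choose such a $\theta$ between them. A small interval around it is crossed infinitely often in both directions, contrary to lemma 4.4. Hence $\theta_n$ converges, and $a_n\to a=\hat F(\theta_\infty)$.

For continuous $f$ we have $f(T_aX_i)-f(X_{i+1})\to0$. Thus $S_n[f\circ T_a-f]\to0$, which proves invariance. If $\theta_\infty$ is regular, apply proposition 4.3 at $\theta_\infty$ and let $\eta\to0$. ∎

## 5. Pinning, with an example

Call a parameter $a$ *chaotic* if there are $s\ge1$ and a compact interval $I$, with $c$ in its interior, such that $T_a^s(I)=I$ and every non-degenerate subinterval of $I$ is mapped onto $I$ by an iterate of $T_a^s$. A cycle of $T_a$ is *inner* if it is repelling, meets the interior of $I$, and avoids the discontinuities of $h$. We write $\bar h(O)$ for the mean of $h$ on a cycle $O$.

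**Definition 5.1.** A value $\theta^*\in H$ is *pinned* if $\hat F(\theta^*)$ is chaotic and has inner cycles $O^\pm$ with $\bar h(O^-)<\theta^*<\bar h(O^+)$.

This asks only for two inequalities. The value $\theta^*$ need not be the mean of $h$ along typical orbits of the frozen map.

**Theorem 5.2.** *Under hypothesis 4.1, the following holds almost surely for every pinned value $\theta^*$. If the initial values of a sequence of late chains satisfy $U_N/(N+1)\to\theta^*$, then*

$$\lim_{N\to\infty}\ \sup_{n\ge N}|\theta_n-\theta^*|=0.$$

We need barriers on both sides of $\theta^*$. The idea of building attracting cycles which shadow a repelling one is in Hofbauer & Keller (1990) and Thunberg (2001). We prove the two-sided version needed here.

**Lemma 5.3.** *Let $a$ be chaotic, let $O$ be an inner cycle and let $\eta>0$. Every non-degenerate parameter interval $J$ with endpoint $a$ has in its interior a stable parameter $b$ with $|R(b)-\bar h(O)|<\eta$.*

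*Proof.* Let $P\in O$ be interior to $I$, and let $p$ be its period. Take a small interval $Y$ around $P$, and then shrink $J$ to a small compact interval. For $b\in J$ we may assume the following.

- The point $P$ has a continuous repelling continuation $P(b)$.
- The inverse branch $\psi_b$ of $T_b^{2p}$ fixing $P(b)$ is an increasing uniform contraction of $Y$.
- The mean of $h$ over $2p$ iterates of any point of $Y$ is within $\eta/2$ of $\bar h(O)$.

Since $a$ is chaotic, the interior of $Y$ contains preimages of $c$ on both sides of $P$. The first iterate sending such a point to $c$ has non-zero derivative there. After shrinking $J$ again, these points have continuations $z^-(b)<P(b)<z^+(b)$ in $Y$, which are mapped to $c$ in fixed numbers of steps.

Write $c_n(b)=T_b^n(c)$. By (F1), choose a hyperbolic $b_0\in J$, of period $p_0$. We claim that

$$c_n(b_1)=P(b_1)\quad\text{for some }n\ge0\text{ and }b_1\in J.\tag{5.1}$$

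Suppose not. A continuous curve of iterated preimages of $P(b)$ then never meets the critical value $c_1(b)$. If it has a preimage at $a$, it stays below $c_1(b)$, and its two preimages continue over $J$. By induction, every iterated preimage of $P$ continues over $J$, and it meets none of the curves $c_n(b)$.

Put $j=sp_0$. The point $c_j(a)$ belongs to $I$. It differs from $c$, because an attracting periodic point in the interior of $I$ is incompatible with chaos. So an iterated preimage of $P$ lies strictly between $c$ and $c_j(a)$. Its continuation lies strictly between $c$ and $c_j(b_0)$. But by (F2) these two points belong to the same component of the immediate basin, which contains no preimage of a repelling cycle. This proves (5.1).

By (F2), $c_n(b_0)\ne P(b_0)$. Suppose that $c_n(b_0)>P(b_0)$; the other case uses $z^-$. The curves $\psi_b^l(z^+(b))$ lie above $P(b)$ and converge to it uniformly as $l\to\infty$. For large $l$, the intermediate value theorem gives $b$ strictly between $b_1$ and $b_0$ with

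$$c_n(b)=\psi_b^l(z^+(b)).$$

At this parameter, $c$ returns to itself after $2pl+O(1)$ steps, so $b$ is hyperbolic. The orbit contains $l$ consecutive blocks of $2p$ steps starting in the interior of $Y$. This last property persists for the attracting cycles of nearby stable parameters. Their means are therefore within $\eta$ of $\bar h(O)$ when $l$ is large. ∎

*Proof of theorem 5.2.* Fix a small $\varepsilon>0$. The image of $[\theta^*,\theta^*+\varepsilon]$ under $\hat F$ contains a non-degenerate interval with endpoint $\hat F(\theta^*)$. By lemma 5.3 applied to $O^-$, it contains an open set of stable parameters with $R<\theta^*$. Hence there is a regular $\theta\in(\theta^*,\theta^*+\varepsilon)$ with $\Phi(\theta)<\theta$.

Apply lemma 4.4 with $\theta^*<\theta-\delta$ and $\theta+\delta<\theta^*+\varepsilon$. For large $N$, the late chain stays below $\theta^*+\varepsilon$. The cycle $O^+$ gives the lower bound in the same way. ∎

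Pinning occurs for the running mean with an arbitrarily weak linear coupling.

**Proposition 5.4.** *Let $h(x)=x$ and $F(\theta)=a_0+\lambda(\theta-0.7)$. For every sufficiently small $\lambda\ne0$, there is a set of $a_0$ of positive measure for which the conditions on $h$ and $F$ in (Q1) hold and the following is true. A set of values $\theta$ of positive measure are pinned, although $T_{F(\theta)}$ has an absolutely continuous invariant probability whose mean differs from $\theta$.*

*Proof.* There is a set $\mathcal J\subset(3.9,4)$ of positive measure on which $T_a$ is chaotic, with $s=1$ and $I=[T_a^2c,T_ac]$, and has an absolutely continuous invariant probability $\varpi_a$ describing almost every orbit (Jakobson 1981; Benedicks & Carleson 1985; Young 1992).

For $a\in\mathcal J$, the fixed point $1-1/a$ and the 2-cycle are repelling and meet $(1/2,a/4)$, so they are inner. Their means are $1-1/a>0.74$ and $(a+1)/(2a)<0.63$. Thus every $\theta\in(0.63,0.74)$ with $F(\theta)\in\mathcal J$ is pinned. These values have positive measure when $a_0<4-|\lambda|$ is a density point of $\mathcal J$.

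The graph of the measurable function $a\mapsto\varpi_a[h]$ is a null set of the plane. By a linear change of variables and Fubini's theorem, for almost every $a_0$ the equality $\varpi_{F(\theta)}[h]=\theta$ holds only on a null set of $\theta$. Finally, (Q1) excludes only countably many $a_0$. ∎

In model (Q2), pinning gives a rigorous form of adaptation to the edge of the stable regime.

**Proposition 5.5.** *Assume (Q2). For almost every admissible translate $F+t$, almost surely, $\Phi$ has only finitely many regular fixed points. The chains of theorem 5.2 then converge, for all large $N$, to points of the closed nowhere dense set of non-regular values.*

*Proof.* The function $R$ takes rational values. For $r\in\mathbb Q$, let $\mathcal H_r$ be the set of stable parameters with $R=r$. These sets are disjoint. The value $r$ can be a regular fixed point for the translate only if $\hat F(r)+t\in\mathcal H_r$. The integral over $t$ of the number of regular fixed points is therefore at most $\sum_r\mathrm{Leb}(\mathcal H_r)\le3$.

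A pinned value is not regular, so it is at positive distance from this finite set. Theorems 4.2 and 5.2 give the conclusion. ∎

## Appendix A. Estimates for frozen maps

**Lemma A 1.** *Under hypothesis 3.1, each weight in (3.2), with $t>0$ small enough, is dominated by a u.s.c. family satisfying $\sup L_a^m[1]\to0$.*

*Proof.* Let $\mathcal L$ be the transfer operator of $T_a$. It acts on Lipschitz functions in case (E1), and on functions of bounded variation in case (E2). It has $1$ as a simple eigenvalue, and the rest of its spectrum lies in a smaller disc (Hofbauer & Keller 1982; Baladi 2000).

For the second weight, analytic perturbation theory shows that $\mathcal L_w=\mathcal L[w\,\cdot\,]$ has spectral radius $1-t\eta+O(t^2)$. For the first weight it is $e^{-\eta}$. In both cases $\mathcal L_w^j[1]\le C\beta^j$ almost everywhere, with $\beta<1$. In case (E1), the weighted transfer operators of the $T_b$ form the required family.

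In case (E2), put

$$L_b[g](y)=\sum_{i=1}^d\ \sum_{\substack{x\in[e_{i-1}(b),e_i(b)]\\T_{b,i}(x)=y}}\frac{w(x)g(x)}{|T_{b,i}'(x)|}.$$

For continuous $g\ge0$, each term is continuous on a closed set of pairs $(b,y)$ and zero elsewhere. So the family is u.s.c., and it dominates $w$.

The number $L_a^m[1](y)$ is the total weight of the closed paths of length $m$ ending at $y$, with an extra factor $w$ at each step. Cut each path at the first time $j<m$ at which it meets $\{e_0,\dots,e_d\}$, and put $j=m$ if there is none.

The initial parts ending at a given point persist when that point is moved slightly. Their total weight is therefore at most the essential supremum of $\mathcal L_w^j[1]$. The final parts start from at most $d+1$ points. By the complexity bound, their total weight is at most $C\beta^{m-j}$, after decreasing $t$ and increasing $\beta<1$ if necessary. Thus $L_a^m[1]\le C(m+1)\beta^m$. ∎

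**Lemma A 2.** *Let $a$ be a hyperbolic parameter of the quadratic family, and let $D$ be an open set containing $c$ and the attracting cycle. The kernels*

$$L_b[g](y)=\sum_{x\notin D,\ T_bx=y}\frac{g(x)}{|T_b'(x)|}$$

*are u.s.c., dominate $\mathbf 1_{E\setminus D}$, and satisfy $\sup L_a^m[1]\to0$.*

*Proof.* The first two assertions hold because $E\setminus D$ is compact and avoids $c$. Choose an open set $D'$ containing $c$ and the cycle, with $\bar D'\subset D$.

By (F3) applied to $D'$, there is $\delta>0$ with the following property. Suppose that $x,\dots,T_a^{m-1}x$ avoid $D$ and that $T_a^mx=y$. Then $E\cap[y-\delta,y+\delta]$ can be pulled back diffeomorphically along this orbit, through intervals which avoid $D'$ and whose lengths decrease geometrically. This follows by induction on the number of pull-backs.

As $\ln|T_a'|$ is Lipschitz outside $D'$, the distortion is bounded. Distinct points $x$ give disjoint intervals. Hence

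$$L_a^m[1](y)\le C\,\mathrm{Leb}\{x: x,\dots,T_a^{m-1}x\notin D'\},$$

and the right-hand side tends to zero by (F2). ∎

## Appendix B. About the hypotheses

The offset cannot be dropped from theorem 3.2 for real-valued observables. Take $T_b(x)=3x+b\pmod1$ with $b\in[0.4,0.6]$, and $h(x)=x$. Let $F$ be smooth, equal to $1/2$ for $\theta\le0.6$ and to $3.25-3\theta$ on $[0.9,0.93]$. With $\xi=0$, every $X_0\in[0.9,0.93]$ gives $X_n=1/4$ for all $n\ge1$. Yet every $\varpi_b$ is Lebesgue measure.

Nor can the continuous coupling be replaced by an arbitrary function of $U_n$. Take $T_b(x)=2x+b\pmod 1$ and $h=\mathbf 1_{[1/2,1)}$. Use $b=5/8$ when $U_n$ is even and $b=7/8$ when it is odd. The following condition is preserved at each step:

- $X_n\in[3/8,1/2)\cup[7/8,1)$ when $U_n$ is even;
- $X_n\in[0,1/8)\cup[1/2,5/8)$ when $U_n$ is odd.

So no orbit issued from $[3/8,1/2)$ is equidistributed, although both maps preserve Lebesgue measure.

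Several questions are not settled here. We obtain no rates of convergence, and the coupling involves finitely many averages, only one in §§ 4 and 5. We do not know whether the perturbations in hypothesis 4.1 can be removed for a given coupling, such as that of proposition 5.4. When $\theta_\infty$ is not regular, we prove that the limit points of $S_n$ are invariant, but not that $S_n$ converges.
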